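# The cost of calibration in robust shadow estimation with single-qubit gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust shadow estimation removes unknown measurement noise by calibrating the device on a trusted reference state. We study how much calibration is needed when only single-qubit gates are available. The noise is assumed to be gate-independent, with readout fidelity at least 0.9, and may be arbitrarily correlated. For arbitrary states, even with unlimited copies, the optimal worst-case error on a $k$-qubit observable of unit norm is $\Theta(\min\{1,2^{k/2}(\varepsilon_{\rm SP}+R_C^{-1/2})\})$. Here $R_C$ is the number of calibration rounds and $\varepsilon_{\rm SP}\le0.1$ bounds the infidelity of the reference. For pure $n$-qubit states, tomography to small trace distance $\varepsilon$ with no calibration takes $3^n/\varepsilon^4$ nonadaptive measurements, up to factors polynomial in $n$ and logarithmic in $1/\varepsilon$. The upper bound tolerates an impurity of order $\varepsilon^2/n^2$, while an impurity of order $\varepsilon^2$ can make the task impossible. The main tool is a stability theorem: two pure states at trace distance $D$ are separated in sign, with margin $D^2/(49n^2)$, by an observable of norm at most one whose Pauli terms all have the same support.

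## I. Introduction

Randomized measurements allow many properties of a quantum system to be predicted from one data set [1]. The predictions are only as good as the experimenter's model of the measuring device. Known noise can be inverted [2], but learning the noise requires a state that is already known.

The robust shadow protocol (**RShadow**) of Chen, Yu, Zeng and Flammia [3] places this trust in the state $|0\rangle^{\otimes n}$. With local Clifford gates, it uses $\tilde O(12^k\varepsilon^{-2})$ calibration rounds to estimate $k$-qubit observables of unit norm to accuracy $\varepsilon$. If the reference is an imperfect product state, the error bound of Ref. [3] multiplies its infidelity by $2^k$.

Later work gave cheaper calibration procedures based on random bit flips [4, 5] and sharper bounds on the bias [6]. These are upper bounds for particular estimators. General lower bounds for error mitigation [7] count copies of the noisy state, which is a different resource from the reference.

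Another line of research replaces the reference by a promise about the unknown state. Blind tomography [8] uses low rank and has guarantees for generic measurements. Jayakumar *et al.* [9] showed that trusted entangling gates leave one undetermined gauge parameter, which purity can fix. With single-qubit gates there are $2^n-1$ such parameters, one for each nontrivial Pauli support [10]. For comparison, noiseless pure-state tomography needs only $\tilde O(2^n\varepsilon^{-2})$ nonadaptive Pauli measurements [11].

In this work, we find how far the local version of **RShadow** can be improved, in the noise model stated below. For arbitrary states, the factors $12^k$ and $2^k$ can be lowered to $2^k$ and $2^{k/2}$, and no protocol with single-qubit gates does better (Theorem 1). For pure and nearly pure states, the nonadaptive cost of tomography without calibration is $3^n\varepsilon^{-4}$, up to a factor ${\rm poly}(n)\log(1/\varepsilon)$ (Theorems 3 and 4). Matching the base 3 requires a stability bound that loses only a polynomial in $n$, although the noise has exponentially many parameters. This bound is Theorem 2.

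## II. Preliminaries

We consider $n$ qubits and put $d=2^n$. Schatten norms are written $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$, and $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. A pure state is identified with its projector, so that
$$D(\psi,\phi)=\|\psi-\phi\|_\infty=\sqrt{1-|\langle\psi|\phi\rangle|^2}.$$

In one *round*, a product unitary $U=\bigotimes_iU_i$ is applied to an input state, a channel $\Lambda$ acts, and all qubits are measured in the computational basis. A protocol has $R_C$ calibration rounds with input $\rho_0$ and $R_E$ estimation rounds with input $\rho$. It is *adaptive* if $U$ may depend on earlier outcomes. We use quantitative forms of the assumptions of Ref. [3].

**Assumptions 1.**

- **A1.** The unknown channel $\Lambda$ is the same in every round and does not depend on $U$. Its readout fidelity $F_Z=d^{-1}\sum_x\langle x|\Lambda(|x\rangle\langle x|)|x\rangle$ is at least $0.9$.
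- **A2.** The reference $\rho_0$ is a fixed unknown state with $\langle\mathbf 0|\rho_0|\mathbf 0\rangle\ge1-\varepsilon_{\rm SP}$, where $\varepsilon_{\rm SP}\le0.1$.

A protocol *achieves* an accuracy if it does so with probability at least $2/3$ for every allowed $\rho$, $\rho_0$ and $\Lambda$.

For $z\in\{0,1\}^n$, the *sector* $\mathcal S_z$ is the complex span of the Pauli strings whose support is exactly $z$. The single-qubit spin flip is $T(A)={\rm Tr}(A)I-A=YA^{\mathsf T}Y$. For $e\in\{0,1\}^n$, let $T_e$ apply it to the qubits with $e_i=1$. The map $T_e$ multiplies $\mathcal S_z$ by $(-1)^{e\cdot z}$. It is therefore self-adjoint, preserves $\|\cdot\|_2$, and commutes with conjugation by product unitaries.

For a real function $m$ on $\{0,1\}^n$, define
$$\mathcal N_m=\sum_em(e)T_e .$$
Then $\mathcal N_m\mathcal N_{m'}=\mathcal N_{m*m'}$, where $*$ is convolution over $\mathbb Z_2^n$. We write $\delta_e$ for the point mass at $e$, and $\|m\|_1=\sum_e|m(e)|$.

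A round with a uniformly random local Clifford $U$ and outcome $b$ gives the uncalibrated *snapshot*
$$\hat\rho=\bigotimes_i\big(3U_i^\dagger|b_i\rangle\langle b_i|U_i-I\big).$$
The following facts are standard [1, 3, 4]. A proof is included in Appendix A.

**Lemma 1.** *Assume A1 and let $p(e)=d^{-1}\sum_x\langle x\oplus e|\Lambda(|x\rangle\langle x|)|x\oplus e\rangle$, so that $p(0)=F_Z$.*

*(a) $\mathbb E\hat\rho=\mathcal N_p\rho$, and $\mathcal N_p$ multiplies $\mathcal S_z$ by a number $\Gamma_z\in[0.8,1]$.*

*(b) If a uniformly random Pauli $X^xZ^y$ is applied to $\rho_0$, then $b\oplus x$ has distribution $p*\pi$, where $\pi$ is the diagonal of $\rho_0$.*

*(c) Every Hermitian $W\in\mathcal S_z$ satisfies $\mathbb E[{\rm Tr}(W\hat\rho)^2]\le3^n\|W\|_\infty^2$.*

*(d) Every distribution $p$ arises from the channel that applies $X^e$ with probability $p(e)$. For this channel and any product unitary $U$, outcome $b$ has probability $\langle b|U\mathcal N_p(\rho)U^\dagger|b\rangle$.*

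We call the channel in (d) *flip noise $p$*. All our lower bounds use only noise of this kind.

## III. Calibration for arbitrary states

Up to a unitary, $T_e$ is a partial transposition. The cost of calibration is controlled by how much these maps can change the observable. Define
$$\kappa(O)=\max_e\|T_eO-O\|_\infty .$$
Let $\mathcal E(O)$ be the infimum of the errors on ${\rm Tr}(O\rho)$ achieved by adaptive protocols with $R_C$ calibration rounds and any finite number of estimation rounds. The state $\rho$ is arbitrary.

**Theorem 1.** *Assume A1 and A2. Let $O$ act on $k\ge1$ qubits, let $R_C\ge1$, and put $\eta=\varepsilon_{\rm SP}+R_C^{-1/2}$. Then, for an absolute constant $C$,*
$$\tfrac1{240}\,\kappa(O)\min\{\eta,2^{-k/2}\}\le\mathcal E(O)\le C\,\kappa(O)\,\eta .$$
*The largest value of $\kappa(O)$ subject to $\|O\|_\infty\le1$ is $\Theta(2^{k/2})$. Hence*
$$\sup_{\|O\|_\infty\le1}\mathcal E(O)=\Theta\big(\min\{1,2^{k/2}\eta\}\big).$$

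The proof is in Appendix B. For $\varepsilon$ below a small constant, worst-case accuracy $\varepsilon$ thus requires $R_C$ of order $2^k\varepsilon^{-2}$ and $\varepsilon_{\rm SP}$ of order at most $2^{-k/2}\varepsilon$, and these suffice. The reference need not be a product state.

Up to a factor $k$ in $R_C$, the worst-case upper bound also follows from the calibration of Ref. [4] and the Cauchy–Schwarz bias bound of Ref. [6]. The lower bound and the dependence on $O$ are the main content of the theorem.

Pauli strings and pure-state fidelities have $\kappa\le2$, so they are cheap to calibrate. A worst case is the operator that swaps two registers of $\lfloor k/2\rfloor$ qubits. A rare joint flip of one register could come from the reference or from the detector. The two explanations lead to values of the swap that differ by about $2^{k/2}$ times the probability of the flip. The same property of the swap underlies data hiding in Werner states [12].

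## IV. Estimation without calibration

Now let $R_C=0$. By Lemma 1, the snapshots give each sector of $\rho$ up to an unknown positive factor. The sign of ${\rm Tr}(W\rho)$ is therefore unaffected by the noise whenever $W$ lies in a single sector. We show that such signs separate pure states with a large margin.

Let $\mathcal Z$ consist of the $n+1$ strings of weight at least $n-1$, and define the seminorms
$$\|G\|_{(z)}=\max\{|{\rm Tr}(WG)|:W\in\mathcal S_z,\ \|W\|_\infty\le1\}\le\|G\|_1 .$$
For Hermitian $G$, the maximum is attained at a Hermitian $W$: adjust the phase of $W$ and take its Hermitian part.

**Theorem 2.** *For $n\ge2$ and any two pure states $\psi,\phi$,*
$$\max_{z\in\mathcal Z}\ \inf_{c\ge0}\|\psi-c\phi\|_{(z)}\ge\frac{D(\psi,\phi)^2}{49n^2}.$$
*Consequently, there are $z\in\mathcal Z$ and a Hermitian $W\in\mathcal S_z$ with $\|W\|_\infty\le1$ such that*
$${\rm Tr}(W\phi)\le0,\qquad{\rm Tr}(W\psi)\ge\frac{D(\psi,\phi)^2}{49n^2}.$$

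The proof, in Appendix C, has two parts. First, contract every qubit but one between two orthogonal vectors. A pure state leaves a $2\times2$ matrix of rank at most one, which involves only two sectors, and its vanishing determinant fixes their relative scale. Second, these $2\times2$ matrices control the norm of any operator of rank two up to a factor $2n$.

Related structural facts are known. The full-weight correlations of a pure state never all vanish [13], and for odd $n$ the odd-weight correlations determine it [14]. Our choice of contraction vectors adapts the balanced decision-tree bases of Gupta, He and O'Donnell [15].

We say that $\rho$ has *impurity at most $\mu$* if its largest eigenvalue is at least $1-\mu$.

**Theorem 3.** *Assume A1. Let $n\ge2$ and $0<\varepsilon\le1/3$, and suppose that $\rho$ has impurity at most $\varepsilon^2/(2\cdot10^4n^2)$. With no calibration rounds and*
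$$R_E=O\big(n^9\,3^n\varepsilon^{-4}\log(1/\varepsilon)\big)$$
*uniformly random local Clifford measurements, one can output a pure state $\phi$ that satisfies $D(\phi,\rho)\le\varepsilon$ with probability at least $2/3$.*

The output predicts all observables of unit norm simultaneously to accuracy $2\varepsilon$.

Applying Theorem 2 directly to a net of all pure states would cost an extra factor of order $2^n$. The following protocol avoids that factor by searching over the noise. Each step uses fresh snapshots, and Appendix D gives the parameters and the proof.

**Protocol 1** (estimation without calibration).

1. Average the snapshots. Apply every short signed average of the maps $T_e$ to the result, and round to the nearest pure state. This gives a list of candidates.
2. For each point of a grid of possible values of $(\Gamma_z)_{z\in\mathcal Z}$, keep the candidate that best fits the data.
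3. Compare the remaining candidates in pairs, with tests derived from Theorem 2. Output one that loses no comparison.

## V. Lower bounds for pure and nearly pure states

Unbalanced GHZ states show that neither the base 3 nor the power $\varepsilon^{-4}$ in Theorem 3 can be improved by a nonadaptive protocol. They also limit what a small amount of calibration can save.

**Theorem 4.** *Assume A1. Let $n\ge2$ and $0<\varepsilon\sqrt{1+R_C}\le1/1600$.*

*(a) Even with a perfect reference, a nonadaptive protocol that achieves trace distance $\varepsilon$ on all pure states needs*
$$R_E=\Omega\!\left(\frac{3^n}{\varepsilon^4(1+R_C)}\right).$$
*For adaptive protocols, the bound holds without the factor $3^n$.*

*(b) If $R_C=0$, no protocol achieves trace distance $\varepsilon$ on all states of impurity at most $1250\,\varepsilon^2$, however large $R_E$ is.*

The proof is in Appendix E. Compared with the noiseless rate of Ref. [11], an uncalibrated detector raises the nonadaptive cost by a factor $(3/2)^n\varepsilon^{-2}$, up to polynomial factors in $n$ and $\log(1/\varepsilon)$. Part (b) shows that the impurity allowed in Theorem 3 is optimal up to a factor $O(n^2)$.

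## VI. Concluding remarks

With single-qubit gates and correlated gate-independent noise, the value of a reference state depends strongly on what is promised about $\rho$. Without a promise, some $k$-qubit observables need a reference whose infidelity is exponentially small in $k$. If $\rho$ is pure up to an inverse-polynomial error, tomography needs no reference, and we have determined its nonadaptive cost.

Several questions remain. We do not know whether adaptivity lowers the base 3. The trade-off in Theorem 4(a) is matched here only for bounded $R_C$, and the factor $n^2$ in Theorem 2 may be removable. Protocol 1 searches a list of size $2^{{\rm poly}(n/\varepsilon)}$, so it is a statement about samples and is not a practical algorithm. Our upper bounds also do not cover gate-dependent noise [6].

## Appendix A: Standard tools

*Proof of Lemma 1.* Write a uniform local Clifford as $U=X^xZ^yV$, with $x,y,V$ independent and uniform. The snapshot depends only on $V$ and $b\oplus x$. Averaging over $y$ replaces $V\rho V^\dagger$ by a basis state $|a\rangle$ drawn from its diagonal. Given $(V,a)$, the string $a\oplus x$ is uniform, so $e=b\oplus x\oplus a$ has distribution $p$ and is independent of $(V,a)$. The same argument with $V=I$ and input $\rho_0$ proves (b).

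Flipping an outcome bit applies $T$ to the corresponding factor of the snapshot, and the noiseless snapshot has mean $\rho$ [1]. This proves (a), with $\Gamma_z=\sum_ep(e)(-1)^{e\cdot z}\ge2p(0)-1$.

For (c), expand $W=\sum_Pw_PP$ in Pauli strings. Each measurement basis matches exactly one string of support $z$, and that string is uniformly distributed. It contributes $\pm3^{|z|}w_P$, and the others contribute zero. The second moment is thus $3^{|z|}\sum_Pw_P^2=3^{|z|}{\rm Tr}(W^2)/d$.

Part (d) holds because $T$ is self-adjoint and exchanges the two projectors of any qubit basis. ∎

We also use the following results.

- **Median of means** [1]. Given $M$ functions of a sample, each of variance at most $v\ge\theta^2$, all their means can be estimated to accuracy $\theta$, with probability $0.9$, from $O(v\theta^{-2}\log2M)$ independent samples.
- **Matrix Bernstein inequality** [16]. Let $G$ be a centered random Hermitian $d\times d$ matrix with $\|G\|_\infty\le L$ and $\|\mathbb EG^2\|_\infty\le v$. The average of $N$ independent copies has operator norm above $\theta$ with probability at most $2d\exp[-N\theta^2/(2v+2L\theta/3)]$.
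- **Minimax theorem** [17]. For a continuous function that is affine in each of two arguments, ranging over convex sets of which one is compact, the infimum and supremum can be exchanged.
- **Two-point bound.** If a test is correct with probability $2/3$ under each of two hypotheses, Pinsker's inequality shows that the relative entropy between the transcripts is at least $2/9$. We bound relative entropies by the chain rule, data processing, joint convexity and ${\rm KL}\le\chi^2$.

## Appendix B: Cost of calibration for arbitrary states

This appendix proves Theorem 1.

### 1. The size of $\kappa$

Let $\chi$ be a pure state of $k$ qubits, with squared Schmidt coefficients $\lambda_j$ across the cut defined by $e$. Up to unitaries on the two sides of the cut,
$$T_e\chi=\sum_{j,l}\sqrt{\lambda_j\lambda_l}\,|l\rangle\langle j|\otimes|j\rangle\langle l| .$$
Its square is $\sum_{j,l}\lambda_j\lambda_l|l\rangle\langle l|\otimes|j\rangle\langle j|$. Hence
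$$|T_e\chi|=L\omega,\qquad L=\Big(\sum_j\sqrt{\lambda_j}\Big)^2\le2^{k/2},\tag{B1}$$
where $\omega$ is a state that is a product across the cut.

It follows that $|{\rm Tr}(\chi\,T_eO)|\le2^{k/2}\|O\|_\infty$, so $\kappa(O)\le(2^{k/2}+1)\|O\|_\infty$.

Conversely, applying $T$ to one qubit of a two-qubit swap $S$ gives $I-S$, which has norm 2. So $\kappa(S^{\otimes\lfloor k/2\rfloor})\ge2^{\lfloor k/2\rfloor}-1$. Also $\kappa(Z)=2$. The maximum of $\kappa$ over the unit ball is therefore $\Theta(2^{k/2})$.

### 2. Lower bound

Write $\kappa=\kappa(O)$ and assume $\kappa>0$. We work on the support of $O$, leaving any other qubits noiseless and in the state $|0\rangle$. Choose $e$ and a pure $\chi$ with $|{\rm Tr}[O(T_e\chi-\chi)]|=\kappa$. With $\omega$ as in (B1), put
$$s=\frac{\min\{\eta,2^{-k/2}\}}{40},\qquad q=(1-s)\delta_0+s\delta_e,\qquad\rho=\frac{2\chi+\omega}3,\qquad\rho'=\mathcal N_q\rho .$$
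Since $\omega$ is a product across the cut, $T_e\omega\ge0$. Therefore
$$3\rho'\ge(1-s)\omega+2sT_e\chi\ge(1-s-2sL)\omega\ge0,$$
and $\rho'$ is a state. Moreover,
$$|{\rm Tr}[O(\rho'-\rho)]|\ge\tfrac s3(2\kappa-\kappa)=\tfrac{s\kappa}3 .$$
An error below $s\kappa/6$ would distinguish $\rho$ from $\rho'$. We rule this out in two cases.

*Case $\varepsilon_{\rm SP}\ge\eta/2$.* Under the first hypothesis, the state is $\rho$, the flip noise is $q$, and the reference is perfect. Under the second, the state is $\rho'$, there is no noise, and the reference is
$$\mathcal N_q(|\mathbf0\rangle\langle\mathbf0|)=(1-s)|\mathbf0\rangle\langle\mathbf0|+s|e\rangle\langle e| .$$
Both are allowed because $s\le\varepsilon_{\rm SP}\le0.1$. By Lemma 1(d), every round has the same outcome distribution under both.

*Case $R_C^{-1/2}\ge\eta/2$.* Take a perfect reference and $p=0.95\,\delta_0+0.05\,\delta_e$. Compare the state $\rho$ under flip noise $p*q$ with the state $\rho'$ under flip noise $p$. Both satisfy A1, since $(p*q)(e)=0.05+0.9s<0.1$. Their estimation rounds are identically distributed. Each calibration round contributes relative entropy at most
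$${\rm KL}(p*q\,\|\,p)\le\frac{(0.9s)^2}{0.05\cdot0.95}\le18s^2 .$$
Since $s\le R_C^{-1/2}/20$, the total is at most $0.045<2/9$.

In both cases $\mathcal E(O)\ge s\kappa/6$, as claimed.

### 3. Upper bound

Write $R=R_C$. By Lemma 1(b), the calibration rounds give $R$ independent samples from $q=p*\pi$, where $q(0)\ge0.81$. Since $\|\delta_0-q\|_1\le0.38$, the distribution $q$ has the convolution inverse
$$q^{-1}=\sum_{j\ge0}(\delta_0-q)^{*j}.$$
We estimate the terms of this series without bias. For each $1\le j\le R$, form $\lfloor R/j\rfloor\ge R/(2j)$ disjoint groups of $j$ samples. Let $\hat m_j$ be the average over the groups $(e_1,\dots,e_j)$ of
$$(\delta_0-\delta_{e_1})*\cdots*(\delta_0-\delta_{e_j}).\tag{B2}$$
Then $\mathbb E\hat m_j=(\delta_0-q)^{*j}$. Put $\hat r=\delta_0+\sum_{j=1}^R\hat m_j$, which has total mass one.

The estimator is the average of ${\rm Tr}(O\,\mathcal N_{\hat r}\hat\rho)$ over the estimation rounds. Its summands are bounded independently of $\rho$ and $\Lambda$. As $R_E\to\infty$, it therefore converges in probability, uniformly in these, to
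$${\rm Tr}(O\,\mathcal N_{\hat r*p}\rho)={\rm Tr}(O\rho)+\langle f,\hat r*p\rangle .$$
Here $f(e)={\rm Tr}[(T_eO-O)\rho]$ and $\langle f,m\rangle=\sum_ef(e)m(e)$. Note that $|f|\le\kappa$ and $f(0)=0$.

The function (B2) has $\ell_1$ norm at most $2^j$. It vanishes unless all $j$ samples are nonzero, an event of probability at most $0.19^j$. Hence $\langle f,\hat r*p\rangle$ has standard deviation at most
$$\kappa\sum_{j\ge1}\sqrt{0.76^j\cdot2j/R}=O(\kappa R^{-1/2}).$$
For the mean, use $q^{-1}*p=\pi^{-1}$. The geometric series gives $\|\pi^{-1}-\delta_0\|_1\le2.5\,\varepsilon_{\rm SP}$, and the omitted terms $j>R$ have total norm at most $0.38^R\le R^{-1/2}$. So the mean is at most $2.5\,\kappa\eta$ in absolute value.

Chebyshev's inequality gives $\mathcal E(O)=O(\kappa\eta)$. The last formula of Theorem 1 follows because outputting zero has error at most $\|O\|_\infty$. ∎

## Appendix C: Stability of pure states

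This appendix proves Theorem 2.

### 1. Product bases

A *product basis* of $m$ qubits is any orthonormal basis consisting of product vectors. It need not be a tensor product of single-qubit bases. Put $u^\perp=Y^{\otimes m}\bar u$. If $u$ is a product vector, each factor of $u^\perp$ is orthogonal to the corresponding factor of $u$. The map $u\mapsto u^\perp$ is antiunitary, so it preserves orthonormality.

For an operator $G$ on $m$ qubits, not necessarily Hermitian, define the seminorms
$$\nu(G)=\sup_{\mathcal B}\sum_{u\in\mathcal B}|\langle u|G|u^\perp\rangle|,\qquad\nu_i(G)=\sup_{\mathcal B}\sum_{u\in\mathcal B}\big\|\langle u|G|u^\perp\rangle\big\|_\infty .$$
In $\nu$, the supremum is over product bases of all $m$ qubits. In $\nu_i$, it is over product bases of the qubits other than $i$, so $\langle u|G|u^\perp\rangle$ is a $2\times2$ matrix. Orthonormality gives $\nu(G)\le\|G\|_1$.

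Given an orthonormal basis $x_0,x_1$ of the first qubit, write $G_{jl}=\langle x_j|G|x_l\rangle$. The remaining qubits keep their labels. Then
$$\nu(G)\ge\nu(G_{01})+\nu(G_{10}),\qquad\nu_i(G)\ge\nu_i(G_{01})+\nu_i(G_{10})\quad(i\ge2),\tag{C1}$$
$$\nu_1(G)\ge\nu(G_{jl})\quad\text{for all }j,l.\tag{C2}$$
For (C1), join two product bases into $(x_0\otimes\mathcal B_0)\cup(x_1\otimes\mathcal B_1)$, and note that $\perp$ exchanges $x_0$ and $x_1$ up to phases. Inequality (C2) holds because a matrix entry is at most the operator norm.

We need one elementary observation. Let $g,h$ be continuous nonnegative functions of a unit vector in $\mathbb C^2$ that do not depend on its phase. Write $g_j=g(x_j)$ and $h_j=h(x_j)$. Rotating the basis until its two vectors are exchanged reverses the sign of $g_0h_0-g_1h_1$, so this quantity vanishes in some basis. In such a *balanced* basis,
$$g_0h_1+g_1h_0=\sqrt{g_0^2+g_1^2}\,\sqrt{h_0^2+h_1^2},\tag{C3}$$
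because the squares of the two sides differ by $(g_0h_0-g_1h_1)^2$.

### 2. Operators of rank one and two

**Lemma 2.** *For all vectors $a,b$, we have $\nu(|a\rangle\langle b|)=\|a\|\|b\|$. If $G$ has rank at most two, with largest singular values $s_1\ge s_2$, then $\nu(G)\ge s_1-s_2$.*

*Proof.* The upper bound in the first claim is $\nu\le\|\cdot\|_1$. We prove the lower bound by induction on $m$, the case $m=0$ being trivial. Let $g(x)=\|(\langle x|\otimes I)a\|$ and $h(x)=\|(\langle x|\otimes I)b\|$. In a balanced basis, (C1), the induction hypothesis and (C3) give
$$\nu(|a\rangle\langle b|)\ge g_0h_1+g_1h_0=\|a\|\|b\| .$$
The second claim follows from the singular value decomposition and the triangle inequality. ∎

**Lemma 3.** *If $G$ acts on $m\ge1$ qubits and has rank at most two, then*
$$\|G\|_\infty\le2\sum_{i=1}^m\nu_i(G).$$

*Proof.* We use induction on $m$. For $m=1$ we have $\nu_1(G)=\|G\|_\infty$.

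Let $m\ge2$ and write $G=AB^\dagger$, where $A$ and $B$ have two columns. Put $A_x=(\langle x|\otimes I)A$ and $B_x=(\langle x|\otimes I)B$, and define
$$g(x)=\det(A_x^\dagger A_x)^{1/4},\qquad h(x)=\det(B_x^\dagger B_x)^{1/4}.$$
Choose a balanced basis for $g$ and $h$.

The block $G_{jl}=A_{x_j}B_{x_l}^\dagger$ has rank at most two. Its two largest squared singular values are the eigenvalues of the $2\times2$ matrix $A_{x_j}^\dagger A_{x_j}B_{x_l}^\dagger B_{x_l}$. Taking determinants gives $\sqrt{s_1s_2}=g_jh_l$, so $s_2\le g_jh_l\le s_1$. By Lemma 2 and (C2), $s_1-s_2\le\nu_1(G)$. Therefore
$$g_jh_l\le\|G_{jl}\|_\infty\le g_jh_l+\nu_1(G).$$
The norm of a block matrix is at most the norm of the matrix of block norms, and the latter is monotone in its nonnegative entries. Using (C3),
$$\begin{aligned}\|G\|_\infty&\le\sqrt{g_0^2+g_1^2}\sqrt{h_0^2+h_1^2}+2\nu_1(G)\\&=g_0h_1+g_1h_0+2\nu_1(G)\\&\le\|G_{01}\|_\infty+\|G_{10}\|_\infty+2\nu_1(G).\end{aligned}$$
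Apply the induction hypothesis to $G_{01}$ and $G_{10}$, and then use (C1). ∎

### 3. Passing to sectors

Let $\mathbf 1$ be the all-ones string, and let $z(i)$ have a single zero, at position $i$. Fix $i$ and a product basis $\mathcal B$ of the other $n-1$ qubits. For $2\times2$ matrices $Q_u$ acting on qubit $i$, the operator
$$W=\sum_{u\in\mathcal B}Q_u\otimes|u^\perp\rangle\langle u|$$
satisfies $\|W\|_\infty=\max_u\|Q_u\|_\infty$ and ${\rm Tr}(WG)=\sum_u{\rm Tr}(Q_u\langle u|G|u^\perp\rangle)$.

Every tensor factor of $|u^\perp\rangle\langle u|$ is traceless. So $W\in\mathcal S_{\mathbf1}$ if all $Q_u$ are traceless, and $W\in\mathcal S_{z(i)}$ if all $Q_u$ are multiples of $I$.

Write $\langle u|G|u^\perp\rangle=\tau_uI+M_u$ with $M_u$ traceless. First take $Q_u=M_u^\dagger/\|M_u\|_2$ (zero if $M_u=0$), and then take each $Q_u$ to be a suitable phase times $I$. This gives
$$\sum_u\|M_u\|_2\le\|G\|_{(\mathbf1)},\qquad\sum_u|\tau_u|\le\tfrac12\|G\|_{(z(i))}.\tag{C4}$$
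Together with Lemma 3, we obtain
$$\|G\|_\infty\le3n\max_{z\in\mathcal Z}\|G\|_{(z)}\qquad\text{whenever }{\rm rank}\,G\le2.\tag{C5}$$
The same construction with a product basis of all $n$ qubits gives $\nu(G)\le\|G\|_{(\mathbf1)}$. By Lemma 2, every pure state $\phi$ therefore has $\|\phi\|_{(\mathbf1)}=1$.

### 4. Proof of Theorem 2

Suppose that $\Delta<1$ and $c,c_1,\dots,c_n\ge0$ satisfy
$$\|\psi-c\phi\|_{(\mathbf1)}\le\Delta,\qquad\|\psi-c_i\phi\|_{(z(i))}\le\Delta\quad(1\le i\le n).$$
It suffices to prove that $D(\psi,\phi)\le7n\sqrt\Delta$. Since $\|\psi\|_{(\mathbf1)}=\|\phi\|_{(\mathbf1)}=1$, we have $0<c<2$.

Fix $i$ and a product basis of the other qubits. Put $\lambda=c_i/c\ge0$, and write
$$\langle u|\psi|u^\perp\rangle=\tau_uI+M_u,\qquad c\,\langle u|\phi|u^\perp\rangle=\tau_u'I+M_u',$$
with $M_u,M_u'$ traceless. Applying (C4) to $\psi-c\phi$, $\psi+c\phi$ and $\psi-c_i\phi$ gives
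$$\sum_u\|M_u-M_u'\|_2\le\Delta,\qquad\sum_u\|M_u+M_u'\|_2\le3,\qquad\sum_u|\tau_u-\lambda\tau_u'|\le\frac\Delta2.\tag{C6}$$

Both $2\times2$ matrices have rank at most one. Their determinants vanish, so $\tau_u^2=\frac12{\rm Tr}M_u^2$ and $\tau_u'^2=\frac12{\rm Tr}M_u'^2$. Put $w_u=|\tau_u^2-\tau_u'^2|^{1/2}$. Then
$$w_u^2=\tfrac12\big|{\rm Tr}[(M_u-M_u')(M_u+M_u')]\big|\le\tfrac12\|M_u-M_u'\|_2\|M_u+M_u'\|_2 .$$
By the Cauchy–Schwarz inequality and (C6), $\sum_uw_u\le\sqrt{3\Delta/2}$.

The smaller of $|\tau_u-\tau_u'|$ and $|\tau_u+\tau_u'|$ is at most $w_u$. If ${\rm Re}(\bar\tau_u\tau_u')\ge0$, the smaller one is $|\tau_u-\tau_u'|$. Otherwise $|\tau_u+\tau_u'|\le w_u$, and $\lambda\ge0$ implies $|\tau_u|\le|\tau_u-\lambda\tau_u'|$. Since $\tau_u-\tau_u'=2\tau_u-(\tau_u+\tau_u')$, both cases give
$$|\tau_u-\tau_u'|\le w_u+2|\tau_u-\lambda\tau_u'| .$$
Sum over $u$, add the traceless parts, and take the supremum over the basis:
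$$\nu_i(\psi-c\phi)\le\sqrt{3\Delta/2}+2\Delta\le3.5\sqrt\Delta .$$
Lemma 3 now yields $\|\psi-c\phi\|_\infty\le7n\sqrt\Delta$. The vector
$$(I-\phi)(\psi-c\phi)|\psi\rangle=(I-\phi)|\psi\rangle$$
has norm $D(\psi,\phi)$. Hence $D(\psi,\phi)\le7n\sqrt\Delta$, which proves the first claim.

For the second claim, take a maximizing $z$ and exchange $\inf_{c\ge0}$ with the maximum over Hermitian $W\in\mathcal S_z$ of norm at most one. The quantity $\inf_{c\ge0}{\rm Tr}[W(\psi-c\phi)]$ equals ${\rm Tr}(W\psi)$ if ${\rm Tr}(W\phi)\le0$, and equals $-\infty$ otherwise. ∎

## Appendix D: Sample complexity without calibration

This appendix proves Theorem 3. Step 1 combines the matrix concentration argument of Ref. [18] with Maurey's sampling argument [19]. Step 3 uses the classical method of testing between convex hypotheses [20].

Let $\psi$ be the projector onto a top eigenvector of $\rho$, and set
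$$\alpha=\frac{\varepsilon^2}{10^4n^2},\qquad\theta=\frac{\sqrt\alpha}{250n},\qquad\tilde\rho=\mathcal N_p\rho .$$
The impurity of $\rho$ is at most $\alpha/2$, so $\|\rho-\psi\|_1\le\alpha$. Since $\varepsilon\le1/3$, we also have $\alpha\le\theta$. Each step below succeeds with probability at least $0.9$, conditioned on the earlier steps.

### 1. A list of candidates

For each $e$, the operator $T_e\hat\rho$ is a tensor product of trace-one matrices $A$ with eigenvalues $2$ and $-1$. Its norm is $2^n$. Each factor satisfies $A^2=A+2I$, so
$$(T_e\hat\rho)^2=\sum_{S\subseteq[n]}2^{|S|}\,I_S\otimes{\rm Tr}_S(T_e\hat\rho).$$
The mean of ${\rm Tr}_S(T_e\hat\rho)$ is a convex combination of spin flips of the state ${\rm Tr}_S\rho$. Its Hilbert–Schmidt norm, and hence its operator norm, is at most one. Thus $\|\mathbb E(T_e\hat\rho)^2\|_\infty\le3^n$.

By the matrix Bernstein inequality and a union bound, the average $\bar\rho$ of $O(n3^n\theta^{-2})$ snapshots satisfies
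$$\|T_e(\bar\rho-\tilde\rho)\|_\infty\le\theta\quad\text{for all }e.\tag{D1}$$

Let $J=\lceil4/\theta^2\rceil$. For every choice of $\xi_1,\dots,\xi_J\in\{-1,0,1\}$ and $e_1,\dots,e_J\in\{0,1\}^n$, pick a pure state nearest in operator norm to
$$\frac2J\sum_{j=1}^J\xi_jT_{e_j}\bar\rho .\tag{D2}$$
These states form a list $\mathcal L$ with $\log|\mathcal L|=O(n\theta^{-2})$. We claim that some $\phi^*\in\mathcal L$ has $D(\phi^*,\psi)\le8\theta$.

The convolution inverse $r=\sum_{j\ge0}(\delta_0-p)^{*j}$ of $p$ has $\|r\|_1\le1.25$. Draw $(\xi,e)$ by choosing $({\rm sgn}\,r(e),e)$ with probability $|r(e)|/2$, and $(0,0)$ with the remaining probability. Then $2\xi T_e\tilde\rho$ has mean $\rho$ and Hilbert–Schmidt norm at most 2.

The average of $J$ independent draws has mean squared Hilbert–Schmidt distance at most $4/J\le\theta^2$ from $\rho$. Some choice of draws is therefore within $\theta$ of $\rho$. By (D1), the corresponding operator (D2) is within $2\theta+\theta+\alpha\le4\theta$ of $\psi$ in operator norm. Rounding at most doubles this distance, which proves the claim.

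### 2. One candidate for each value of the noise

For every pair $\phi,\phi'\in\mathcal L$, use (C5) to choose $z\in\mathcal Z$ and a Hermitian $W\in\mathcal S_z$ with $\|W\|_\infty\le1$ and
$$|{\rm Tr}[W(\phi-\phi')]|\ge\frac{D(\phi,\phi')}{3n}.\tag{D3}$$
By Lemma 1 and the median of means, $O(n3^n\theta^{-4})$ fresh snapshots give estimates $\hat w_W$ with $|\hat w_W-\Gamma_z{\rm Tr}(W\rho)|\le\theta$ for all chosen pairs $(z,W)$.

Let $\mathcal G\subset[0.8,1]^{\mathcal Z}$ be a grid of at most $\alpha^{-(n+1)}$ points that approximates every point of the cube to within $\alpha$ in each coordinate. Let $\gamma^*\in\mathcal G$ approximate the true values $(\Gamma_z)_{z\in\mathcal Z}$. For each $\gamma\in\mathcal G$, let $\phi_\gamma$ be an element of $\mathcal L$ that minimizes
$$\max_{(z,W)}|\hat w_W-\gamma_z{\rm Tr}(W\phi)| .$$
At $\gamma=\gamma^*$ and $\phi=\phi^*$, this quantity is at most $\theta+\alpha+\|\rho-\phi^*\|_1\le20\theta$. The minimizer does at least as well. Applying (D3) to the pair $\phi_{\gamma^*},\phi^*$ gives
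$$0.8\,\frac{D(\phi_{\gamma^*},\phi^*)}{3n}\le40\theta .$$
Hence $D(\phi_{\gamma^*},\psi)\le158n\theta\le\sqrt{\alpha/2}$.

Define the compact convex sets
$$K_\gamma=\{\sigma\text{ a state}:{\rm Tr}(\sigma\phi_\gamma)\ge1-\alpha\}.$$
Since ${\rm Tr}(\rho\phi_{\gamma^*})\ge(1-\alpha/2)^2$, we have $\rho\in K_{\gamma^*}$.

### 3. Pairwise comparisons

Consider any pair $\gamma,\gamma'$ with $D(\phi_\gamma,\phi_{\gamma'})>\varepsilon/2$. Take $\sigma\in K_\gamma$ and $\sigma'\in K_{\gamma'}$, and let $\chi,\chi'$ project onto their top eigenvectors.

We have $D(\sigma,\chi)\le\alpha$, and $D(\sigma,\phi_\gamma)\le\sqrt\alpha$ by the Fuchs–van de Graaf inequality. The same bounds hold for $\sigma'$. Thus $D(\chi,\chi')\ge\varepsilon/2-4\sqrt\alpha\ge\varepsilon/4$, and Theorem 2 gives
$$\max_{z\in\mathcal Z}\|\gamma_z\sigma-\gamma_z'\sigma'\|_{(z)}\ge0.8\,\frac{(\varepsilon/4)^2}{49n^2}-4\alpha\ge6\alpha .$$

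The left side is the maximum of $\sum_z{\rm Tr}[W_z(\gamma_z\sigma-\gamma_z'\sigma')]$ over Hermitian $W_z\in\mathcal S_z$ with $\sum_z\|W_z\|_\infty\le1$. By the minimax theorem, a single tuple $(W_z)$ works for all $\sigma$ and $\sigma'$. There is therefore a threshold $t$ with
$$\sum_z\gamma_z{\rm Tr}(W_z\sigma)\ge t+3\alpha\quad(\sigma\in K_\gamma),$$
$$\sum_z\gamma_z'{\rm Tr}(W_z\sigma')\le t-3\alpha\quad(\sigma'\in K_{\gamma'}).$$

The statistic $\sum_z{\rm Tr}(W_z\hat\rho)$ has mean $\sum_z\Gamma_z{\rm Tr}(W_z\rho)$. Its variance is at most $3^n$, by Lemma 1(c) and the triangle inequality. Using $O(n3^n\alpha^{-2}\log(1/\alpha))$ fresh snapshots, estimate this mean to accuracy $\alpha$ for all pairs under consideration. Declare that $\gamma'$ loses if the estimate exceeds $t$, and that $\gamma$ loses otherwise.

Each estimate is within $2\alpha$ of $\sum_z\gamma^*_z{\rm Tr}(W_z\rho)$. Since $\rho\in K_{\gamma^*}$, the point $\gamma^*$ never loses. Output $\phi_\gamma$ for any $\gamma$ that never loses. Such a $\gamma$ cannot have been compared with $\gamma^*$, so
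$$D(\phi_\gamma,\rho)\le\varepsilon/2+\sqrt\alpha\le\varepsilon .$$

The total failure probability is at most $0.3$. The number of snapshots is
$$O\big(n3^n\theta^{-4}+n3^n\alpha^{-2}\log(1/\alpha)\big)=O\big(n^93^n\varepsilon^{-4}\log(1/\varepsilon)\big).\qquad∎$$

## Appendix E: Lower bounds for pure and nearly pure states

This appendix proves Theorem 4. We may assume that $n$ is even. Otherwise, leave one qubit noiseless and in the state $|0\rangle$, at the cost of a factor 3.

### 1. The states and the noise

For $|t|<1$, let
$$|\psi_t\rangle=\sqrt{\tfrac{1+t}2}\,|\mathbf0\rangle+\sqrt{\tfrac{1-t}2}\,|\mathbf1\rangle .$$
Then
$$\psi_t=\frac1d\sum_{|z|\text{ even}}Z^z+\frac td\sum_{|z|\text{ odd}}Z^z+\sqrt{1-t^2}\,H,\tag{E1}$$
where $H=\frac12(|\mathbf0\rangle\langle\mathbf1|+|\mathbf1\rangle\langle\mathbf0|)\in\mathcal S_{\mathbf1}$.

For $0.9\le r\le1$ and $0\le\zeta\le0.05$, define the flip noise
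$$p_{r,\zeta}(e)=0.95\Big[\frac{1+r}2\delta_{\mathbf0}(e)+\frac{1-r}2\delta_{\mathbf1}(e)\Big]+\frac{0.05+\zeta(-1)^{|e|}}d .$$
It satisfies A1, since $p_{r,\zeta}(\mathbf 0)\ge0.95^2$. It multiplies the odd sectors by $0.95r$ and the sector $\mathcal S_{\mathbf1}$ by $0.95+\zeta$. It multiplies every other nontrivial sector by $0.95$.

### 2. Proof of part (a)

Set
$$t'=400\,\varepsilon\sqrt{1+R_C}\le\tfrac14,\qquad t=t'-5\varepsilon,$$
$$r=0.95,\qquad r'=\frac{rt}{t'},\qquad\zeta=0.95\left(\sqrt{\frac{1-t^2}{1-t'^2}}-1\right).$$
Then
$$0\le r-r'\le\frac1{80\sqrt{1+R_C}},\qquad0\le\zeta\le\frac{t'^2-t^2}{1-t'^2}\le11\varepsilon t'\le\frac{0.002}{\sqrt{1+R_C}}.\tag{E2}$$
So $p=p_{r,0}$ and $p'=p_{r',\zeta}$ are allowed. The parameters were chosen so that the odd terms and the $H$ terms of (E1) agree after the noise is applied. What remains is
$$\mathcal N_{p'}\psi_{t'}-\mathcal N_p\psi_t=\frac\zeta d\,Z^{\otimes n}.\tag{E3}$$
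Measuring $Z$ on one qubit shows that $D(\psi_t,\psi_{t'})\ge2.5\varepsilon$.

For $P\in\{X,Y,Z\}^{\otimes n}$, conjugate both states by a product unitary that takes $Z^{\otimes n}$ to $P$. The right side of (E3) becomes $\zeta P/d$. For every $P$, a protocol of accuracy $\varepsilon$ distinguishes the first state under noise $p$ from the second under noise $p'$.

By joint convexity, each calibration round contributes relative entropy at most
$${\rm KL}(p'\|p)\le0.95\,\frac{(r-r')^2}{1-r^2}+20\zeta^2 .$$
By (E2), the calibration rounds contribute less than $0.002$ in total.

An estimation round measures each qubit $i$ along some unit axis $v_i\in\mathbb R^3$. The outcome probabilities under the two hypotheses differ in absolute value by $\frac\zeta d\prod_i|v_{i,P_i}|$. Under $p$, the outcome is uniformly random with probability $0.05$, so each outcome has probability at least $0.05/d$. By ${\rm KL}\le\chi^2$, the round contributes at most
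$$20\zeta^2\prod_iv_{i,P_i}^2 .\tag{E4}$$

The product in (E4) has average $3^{-n}$ over $P$. For a nonadaptive protocol, the distribution of the axes does not depend on $P$. Hence for some $P$ the total relative entropy is at most $0.002+20\zeta^23^{-n}R_E$. This must be at least $2/9$, and $\zeta\le4400\,\varepsilon^2\sqrt{1+R_C}$. Therefore
$$R_E\ge\frac{3^n}{100\,\zeta^2}=\Omega\!\left(\frac{3^n}{\varepsilon^4(1+R_C)}\right).$$
For an adaptive protocol, bound the product in (E4) by one and use the chain rule.

### 3. Proof of part (b)

Let $t=50\varepsilon$ and $\rho=0.95\,\psi_t+0.05\,\psi_{-t}$. By (E1), $T_{\mathbf1}\psi_t=\psi_{-t}$. So $\rho$ with no noise has the same statistics as $\psi_t$ with flip noise $0.95\,\delta_{\mathbf0}+0.05\,\delta_{\mathbf1}$.

The expectations of $Z$ on one qubit are $0.9t$ and $t$, so $D(\rho,\psi_t)\ge2.5\varepsilon$. No protocol can therefore achieve accuracy $\varepsilon$ on both states. Both are allowed, because $\psi_t$ is pure and
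$${\rm Tr}(\rho\psi_0)=\frac{1+\sqrt{1-t^2}}2\ge1-\frac{t^2}2=1-1250\,\varepsilon^2.\qquad∎$$
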